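# On the Computational Complexity of Controlling Maximal Local Disparity

Claude

*Autonomous unpublished manuscript*

## Abstract

A score is often thresholded by someone other than its designer, so its fairness should not depend on one cutoff. General guarantees for learning such scores have two drawbacks: they (i) assume an *oracle for a non-convex problem*, or (ii) need an *accurate estimate of the Bayes regression function*. We show that the maximal local disparity $\mathrm{MCDP}(\epsilon)$ of Jin, Li and Feng, which lets each threshold move by $\epsilon$, removes both requirements for bounded-norm linear benchmarks.

For any distribution with features in the unit ball, our algorithm returns a randomized, attribute-blind score with $\mathrm{MCDP}(\epsilon)\le\alpha+\delta$. Its squared loss is within $\gamma$ of the best linear score of norm at most one whose disparity is at most $\alpha$ at every threshold. The running time is $(1+\epsilon/\sqrt\gamma)^{O(1/\epsilon)}$ times a polynomial, hence polynomial for each fixed $\epsilon>0$. The method also covers many groups, equalized odds and bounded-norm logistic regression.

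For small $\epsilon$ and $\gamma=\delta$, we prove a matching statistical-query lower bound of $(1+\epsilon/\sqrt\gamma)^{\Omega(1/\epsilon)}$. At $\epsilon=0$ the complexity becomes $\exp(\Theta(\gamma^{-1/2}))$, and no polynomial-time learner exists unless learning parity with noise is easy.

## 1. Introduction

Scores produced by machine learning models guide decisions on credit, employment and bail. The cutoff applied to a score is usually chosen after training and may change. This has led to fairness metrics that compare whole score distributions across groups, such as the Kolmogorov–Smirnov distance (Agarwal et al., 2019) and the area between the distribution functions, ABCC (Han et al., 2023).

Jin et al. (2024) added $\mathrm{MCDP}(\epsilon)$, the largest disparity that persists throughout an $\epsilon$-neighborhood of some threshold. They introduced the neighborhood to make the measurement robust. For training they returned to $\epsilon=0$, and they left better learning algorithms as future work.

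The underlying question is whether one can **efficiently** learn a score that is fair across thresholds and as accurate as the best fair model in a given class. The question is nontrivial even for linear models: least squares is convex, but the fairness constraint is not.

We find that the neighborhood decides the answer. For excess risk $\gamma$, put

$$\kappa(\epsilon,\gamma)=\frac1\epsilon\log\Big(1+\frac{\epsilon}{\sqrt\gamma}\Big),\qquad \kappa(0,\gamma)=\frac1{\sqrt\gamma}. \tag{1}$$

Against linear scores of norm at most one that are fair at all thresholds, the statistical-query complexity is $\exp(\Theta(\kappa))$ for small $\epsilon$ and $\gamma$. This is polynomial in $1/\gamma$ when $\epsilon>0$ is fixed, and exponential in $\gamma^{-1/2}$ when $\epsilon=0$.

Our contributions are the following.

- We give a learner with running time $e^{O(\kappa)}$ times a polynomial. It needs only bounded features, and it outputs a randomized, generally nonlinear score. Its key step is a rounding scheme that turns threshold tests into exactly band-limited functions.
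- We extend the learner to bounded-norm logistic regression. We also extend it to any model class for which a sigmoid objective of fixed temperature can be optimized.
- We prove a matching statistical-query lower bound for all small $\epsilon\ge0$ and $\gamma$, together with a reduction from learning parity with noise. Both allow arbitrary output scores.
- We show that the benchmark cannot be relaxed as well. Competing with linear scores that only have small $\mathrm{MCDP}(\epsilon)$ has superpolynomial statistical-query complexity, even for fixed $\epsilon$.

## 2. Preliminaries

### 2.1 Parity, Measurements and the Learning Task

An example is $(X,S,Y)$, with $X$ in the unit ball of $\mathbb R^d$, a group label $S$, and $Y\in\{0,1\}$. A *score* $f$ is a possibly randomized map from $X$ to $[0,1]$. It does not see $S$. Its risk is $R(f)=\mathbb E(f(X)-Y)^2$.

Fairness is specified by known *contrasts* $c_1,\dots,c_m$. These are functions of $(S,Y)$ with $\mathbb Ec_i=0$ and $|c_i|\le\Gamma$, where $\Gamma\ge1$. Define

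$$D_i^f(t)=\mathbb E\big[c_i\,\mathbb I(f(X)\le t)\big],\qquad \mathrm{MCDP}(f;\epsilon)=\max_i\ \sup_{y\in[0,1]}\ \inf_{t\in[0,1],\,|t-y|\le\epsilon}|D_i^f(t)|.$$

For the single contrast $\mathbb I(S=0)/\mathbb P(S=0)-\mathbb I(S=1)/\mathbb P(S=1)$, the function $D^f$ is the difference of the two groups' distribution functions. We then recover the metric of Jin et al., and $\mathrm{ABCC}(f)=\int_0^1|D^f|$. Further contrasts express parity among many, possibly overlapping, groups. Conditioning also on $Y$ gives equalized odds (Hardt et al., 2016).

Let $\mathcal H$ consist of the scores $h(x)=b+\langle w,x\rangle$ with $\|w\|\le1$ that lie in $[0,1]$ almost surely. Given $\alpha\ge0$, the *learning task* is to output a score $f$ such that

$$R(f)\le\inf\{R(h):h\in\mathcal H,\ \mathrm{MCDP}(h;0)\le\alpha\}+\gamma,\qquad \mathrm{MCDP}(f;\epsilon)\le\alpha+\delta. \tag{2}$$

A *statistical-query* (SQ) algorithm (Kearns, 1998) accesses the distribution by asking for expectations of $[-1,1]$-valued functions. It receives each one up to an additive tolerance. Running times count arithmetic operations, and we ignore numerical rounding.

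### 2.2 Discussions about Previous Guarantees

**Drawbacks of reductions.** Agarwal et al. (2019) handle the Kolmogorov–Smirnov constraint with polynomially many samples. They assume an oracle for cost-sensitive classification by thresholded models. For linear models this amounts to agnostic learning of halfspaces.

**Drawbacks of post-processing.** Post-processing methods are efficient (Chzhen et al., 2020; Taturyan et al., 2024; Charpentier et al., 2026). Their risk bounds, however, contain the error of estimating the Bayes regression function, which need not vanish without distributional assumptions.

**Known hardness.** Woodworth et al. (2017) show, under an assumption on random XOR formulas, that it is hard to compete in hinge loss with linear predictors whose *sign* satisfies equalized odds. They obtain tractability by keeping only a second-moment condition, which does not control thresholded decisions in general.

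**Summary.** To our knowledge, no published method achieves (2) in polynomial time for all distributions, and no matching bounds on its complexity have been published.

## 3. The Proposed Algorithm

All proofs are in Appendix A.

### 3.1 Main Guarantee

**Theorem 3.1 (Learning).** *Let $\epsilon\in[0,1]$ and $\gamma,\delta,\eta\in(0,1)$. For every distribution as in Section 2.1 and every $\alpha\ge0$, Algorithm 1 achieves (2) with probability at least $1-\eta$. Its running time, its sample size and the time to evaluate its output are at most*

$$e^{O(\kappa(\epsilon,\gamma))}\cdot\mathrm{poly}\big(d,m,\Gamma,1/\gamma,1/\delta,\log(1/\eta)\big).$$

*It is an SQ algorithm whose number of queries and inverse tolerance obey the same bound without the dependence on $d$.*

*Moreover, for each $y\in[\epsilon,1-\epsilon]$ there is a random threshold $T\in[y-\epsilon,y+\epsilon]$, whose law depends only on $y,\epsilon,\gamma$, such that $|\mathbb E\,D_i^f(T)|\le\alpha+\delta$ for all $i$.*

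**Remarks.** A small $\mathrm{MCDP}(\epsilon)$ alone only says that a fair threshold exists in each window. The last statement is operational: a user jitters the desired cutoff in a prescribed way and obtains a decision that is fair for all contrasts at once. The fairness slack $\delta$ does not enter the exponent. If the contrasts are known only to within $\delta$, as when group proportions are estimated, running the algorithm with $\alpha+\delta$ gives the bound $\alpha+3\delta$.

### 3.2 Band-Limited Rounding

The test $\mathbb I(h(x)\le t)$ contains all frequencies in $h(x)$. Randomizing $t$ in a bounded window cannot remove the high ones, since a compactly supported law is never band-limited. We remove what remains by moving the score with small probability and without bias.

**Lemma 3.2 (Rounding).** *There are $K\in[1,116\kappa]$, a distribution function $G$ whose characteristic function vanishes outside $[-K,K]$, and random variables $V_u$, $u\in\mathbb R$, such that*

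$$\mathbb EV_u=u,\qquad \operatorname{Var}V_u\le\gamma/2,\qquad \mathbb P(V_u\le T_t)=G(t-u).$$

*The thresholds $T_t$ are independent of $V_u$ and have the following form.*

① *If $\epsilon<\sqrt\gamma$, then $t$ ranges over $\mathbb R$ and $T_t=t$.*

② *If $\epsilon\ge\sqrt\gamma$, then $t$ ranges over $\epsilon\mathbb Z$, $|T_t-t|\le\epsilon/4$, and $T_t$ has density at most $K$.*

The variables $V_u$ are used only in the analysis, where they are applied to the unknown benchmark.

### 3.3 Auditing Low Frequencies

Call a function $\rho$ of the example, with $|\rho|\le2$, *$\beta$-quiet* if

$$|\mathbb E[\rho\, e^{\mathrm i\xi h(X)}]|\le\beta\quad\text{for all }h\in\mathcal H,\ |\xi|\le K.$$

**Lemma 3.3 (Auditing).** *Let $\beta\in(0,1]$ and $s=\beta e^{-K}/4$. With $O(s^{-2}\log(1/\eta))$ queries of tolerance $\Omega(s)$, one can either find $\psi$ with $|\psi|\le1$ and $\mathbb E[\rho\,\psi(X)]\ge s$, or declare $\rho$ to be $\beta$-quiet. A false declaration has probability at most $\eta$. The witness $\psi$ can be evaluated in time $O(d)$.*

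### 3.4 The Learning Algorithm

Divide the contrasts, $\alpha$ and $\delta$ by $\Gamma$. We may then assume $|c_i|\le1$, $\alpha\le1$ and $\delta\le\gamma$. Set

$$N=\lceil64K/\delta\rceil,\quad \Lambda=4/\delta,\quad \theta=\delta^2/100,\quad \beta=(\delta/48K)^2 .$$

Take $s$ from Lemma 3.3, and note that $s\le\theta$. Let $\mathcal T=\{1/N,\dots,(N-1)/N\}$ in case ① and $\mathcal T=\epsilon\mathbb Z\cap[\epsilon/2,1-\epsilon/2]$ in case ②.

Let $U_j$ be uniform on $((j-1)/N,j/N)$. A *rule* $\pi$ maps $x$ to a bin $j\in\{1,\dots,N\}$ and defines the score $U_{\pi(x)}$. Put $e(j)=\mathbb EU_j$, $a(j)=\mathbb EU_j^2$ and $\varphi_t(j)=\mathbb P(U_j\le T_t)$. Then

$$R(\pi)=\mathbb E[a(\pi)-2Ye(\pi)]+\mathbb EY .$$

The constraints, indexed by a set $\mathcal K$, are $v_0=0$ and

$$v_{i,t,\pm}(\pi)=\pm\,\mathbb E[c_i\varphi_t(\pi)]-\alpha-\delta/4,\qquad 1\le i\le m,\ t\in\mathcal T.$$

For a probability vector $\lambda$ on $\mathcal K$, let $L(\pi,\lambda)=R(\pi)+\Lambda\sum_k\lambda_kv_k(\pi)$.

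The algorithm maintains proxies $g_0(x)\in[0,1]$ for $c_0:=Y$ and $g_i(x)\in[-1,1]$ for $c_i$. The residuals are $\rho_i=c_i-g_i(X)$. Define $\tilde R$, $\tilde v_k$ and $\tilde L$ by replacing $Y$ with $g_0(X)$ in the term $-2Ye(\pi)$, and each $c_i$ with $g_i(X)$. Then $\tilde L(\cdot,\lambda)$ is minimized exactly by choosing the best bin separately for each $x$.

> **Algorithm 1.** Set $g_0=\dots=g_m=0$ and $M=\lceil18\theta^{-2}\log(2|\mathcal K|)\rceil$. For $l=1,\dots,M$:
>
> 1. Set $\lambda^l_k\propto\exp\big(\frac\theta9\sum_{l'<l}\hat v_k(\pi_{l'})\big)$.
> 2. Let $\pi$ minimize $\tilde L(\cdot,\lambda^l)$.
> 3. Audit every $\rho_i$ by Lemma 3.3. Estimate $\mathbb E[\rho_0e(\pi)]$ and all $\mathbb E[\rho_i\varphi_t(\pi)]$, $i\ge1$, to within $\theta/2$. If an estimate has absolute value at least $3\theta/2$, its test function, with the sign of the estimate, also counts as a witness.
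> 4. If some $\rho_i$ has a witness $\psi$, replace $g_i$ by $g_i+s\psi$, clipped to its range, and return to step 2.
> 5. Set $\pi_l=\pi$. Compute estimates $\hat v_k(\pi_l)$ to within $\theta$.
>
> **Output** $f(x)=U_{\pi_l(x)}$, with $l$ uniform on $\{1,\dots,M\}$.

### 3.5 Other Losses and Model Classes

Write $\sigma_\tau(z)=1/(1+e^{-\tau z})$.

**Corollary 3.4 (Logistic regression).** *Let $B\ge1$. For the cross-entropy risk and the class of scores $\sigma_1(b+\langle w,x\rangle)$ with $|b|,\|w\|\le B$, the task (2) can be solved in time $e^{O(B\kappa)}\,\mathrm{poly}(B,d,m,\Gamma,1/\gamma,1/\delta,\log(1/\eta))$.*

**Corollary 3.5 (Arbitrary classes).** *Let $\mathcal H$ be any class of $[0,1]$-valued functions, and let $\tau\ge1$. Suppose that, given $\rho$, an oracle maximizes $|\mathbb E[\rho\,\sigma_\tau(t-h(X))]|$ over $h\in\mathcal H$ and $t\in\mathbb R$ to a requested additive precision. Then (2) can be solved with the number of oracle calls and the inverse precision both at most $e^{O(\kappa/\tau)}\,\mathrm{poly}(\tau,m,\Gamma,1/\gamma,1/\delta)$.*

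The objective in Corollary 3.5 is a reweighted form of the sigmoid statistic that Jin et al. use for training. For fixed $\epsilon>0$, the temperature can stay constant as $\gamma$ and $\delta$ tend to zero.

## 4. Lower Bounds

In this section there are two groups of equal size, the constraint is demographic parity, $\alpha=0$ and $\delta=\gamma$. A learner must succeed with probability $2/3$ and may output any score.

In *learning parity with noise* (LPN) in dimension $n$, one receives pairs $(a,b)$ with $a$ uniform on $\{\pm1\}^n$ and $b\in\{\pm1\}$. The goal is to distinguish $\mathbb E[b\mid a]=\frac12\prod_{j\in I}a_j$, for an unknown set $I$, from $\mathbb E[b\mid a]=0$.

**Theorem 4.1 (Matching lower bound).** *There is an absolute constant $\epsilon_0>0$ with the following property. For all $\epsilon\in[0,\epsilon_0]$ and $\gamma\in(0,\epsilon_0^4]$, there is $n=\Theta(\kappa(\epsilon,\gamma))$ such that, in dimension $d=2n+1$:*

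① *Any SQ learner for (2) with $Q$ queries of tolerance $\nu$ has $Q/\nu^2\ge2^{n-1}$, even if it knows the law of $(X,Y)$.*

② *Any learner for (2) whose running time and evaluation time are at most $T$ gives a constant-advantage algorithm for LPN in dimension $n$ with running time $\mathrm{poly}(T,n,1/\gamma)$.*

*For $\epsilon=0$, both statements remain true if the output only has to satisfy $\mathrm{ABCC}(f)\le\gamma$.*

The hard instance has a visible disparity made of frequencies of order $\kappa$, which nevertheless keeps one sign on entire windows. A small subpopulation cancels this disparity exactly under one hidden linear score. Detecting that score requires detecting a parity.

**Theorem 4.2 (The benchmark cannot be relaxed).** *Fix $\epsilon\in(0,1/8]$, and replace $\mathrm{MCDP}(h;0)$ in (2) by $\mathrm{MCDP}(h;\epsilon)$. For all sufficiently small $\gamma$, statements ① and ② hold with $n=\Theta(\epsilon^2/\gamma^2)$.*

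**Remarks.** In the range of Theorem 4.1 we have $\log(1/\gamma)=O(\kappa)$. The SQ complexity, measured by $Q/\nu^2$, is therefore $\exp(\Theta(\kappa))$. The table shows the three regimes as $\gamma\to0$, with $\epsilon>0$ small and fixed.

| Requirement on the output | Requirement on the benchmark | SQ complexity |
|---|---|---|
| $\mathrm{MCDP}(\epsilon)\le\gamma$ | exact parity | $\gamma^{-\Theta(1/\epsilon)}$ |
| $\mathrm{MCDP}(0)\le\gamma$, or $\mathrm{ABCC}\le\gamma$ | exact parity | $\exp(\Theta(\gamma^{-1/2}))$ |
| $\mathrm{MCDP}(\epsilon)\le\gamma$ | $\mathrm{MCDP}(\epsilon)=0$ | $\exp(\Omega(\epsilon^2/\gamma^2))$ |

In the last two rows, a polynomial-time learner of any kind would solve LPN in polynomial time. Optimality of the exponent in the first row is proved for SQ algorithms only.

## 5. Related Work

**Fairness Across Thresholds.** The metric, and the use of a tempered sigmoid for it, are due to Jin et al. (2024). Charpentier et al. (2026) impose parity at finitely many prescribed thresholds and post-process a regressor using the group label. Our thresholds are randomized within windows, and this is what makes the tests band-limited.

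**Fair Learning Algorithms.** The outer loop of Algorithm 1 is the Lagrangian game of Agarwal et al. (2018, 2019). The proxies and their potential argument come from multicalibration and loss outcome indistinguishability (Hébert-Johnson et al., 2018; Gopalan et al., 2023). Hu et al. (2023) and Globus-Harris et al. (2023) apply such proxies to constrained problems. For non-convex constraints, Hu et al. require accuracy on the level sets of the benchmark models. Lemma 3.2 replaces level sets by frequencies up to $O(\kappa)$.

**Learning Halfspaces and Parities.** Shalev-Shwartz et al. (2010) improperly learn halfspaces with an $L$-Lipschitz sigmoid transfer function to error $\gamma$, in time $\exp(O(L\log(L/\gamma)))$. Their result is the closest precedent for Lemma 3.3, which uses the random features of Rahimi and Recht (2007). The densities in Lemma 3.2 are classical Jackson-type kernels. The Parseval argument for SQ bounds is due to Blum et al. (1994). Kalai et al. (2008) used the correlation of parity with majority to relate halfspaces to LPN, and Theorem 4.2 adapts that idea. The new ingredients are the unbiased rounding, the exactly fair hard instance, and the resulting matching bounds.

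## 6. Conclusions and Future Work

For bounded-norm linear benchmarks that are fair at all thresholds, letting each threshold move by a fixed $\epsilon$ makes fair learning possible in polynomial time. Formula (1) describes the SQ complexity throughout the passage to $\epsilon=0$, up to a constant factor in the exponent.

The work is theoretical, and we have neither optimized constants nor run experiments. It remains open whether deterministic or linear outputs can attain the same guarantee, and whether algorithms outside the SQ model can improve the exponent.

## Appendix A. Proofs

We use throughout that $\kappa$ is decreasing in $\epsilon$. In particular $\kappa\le\gamma^{-1/2}$.

### A.1 Proof of Lemma 3.2

Let $Z_0$ have density $\frac3{2\pi}(\sin z/z)^4$. It is symmetric, has variance $3/4$, and its characteristic function vanishes outside $[-4,4]$. That function therefore vanishes at all nonzero multiples of $2\pi$, so $Z_0$ is uniform modulo $1$.

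**Case ①.** Take $Z=\sqrt\gamma Z_0/2$, let $G$ be its distribution function, and put $V_u=u+Z$. The variance is $3\gamma/16$. The bandwidth is $K=8/\sqrt\gamma$, which is at most $12\kappa$ because $\kappa\ge\log2/\sqrt\gamma$ here.

**Case ②.** We work in units of $\epsilon$ and rescale at the end. Let $r=\lceil\log_2(8\epsilon/\sqrt\gamma)\rceil\ge3$. Let $Z_1$ have density proportional to $(\sin(8z)/8z)^{2r}$. Its characteristic function vanishes outside $[-16r,16r]$.

For $|y|\le r^{-1/2}$ we have $(\sin y/y)^{2r}\ge(1-\frac1{6r})^{2r}\ge\frac23$. Hence $8Z_1$ has density at most $\sqrt r\min(1,|y|^{-2r})$. Integrating over $|y|>2$, and using $1+|z|\le5|z|$ for $|z|>1/4$, gives

$$\mathbb P(|Z_1|>\tfrac14)\le2\cdot4^{-r},\qquad \mathbb E\big[(1+|Z_1|)^2;\,|Z_1|>\tfrac14\big]\le4\cdot4^{-r}.$$

Put $q=4\cdot4^{-r}$. Let $Z=Z_0$ with probability $q$ and $Z=Z_1$ otherwise, and let $G$ be the distribution function of $Z$. Let $E$ be the event that $Z_0$ is chosen or $|Z|>1/4$. Given $E$, the variable $Z$ is symmetric, and the probability that $Z_1$ was chosen is at most $(q/2)/(q+q/2)=1/3$.

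Define

$$\mathrm{saw}(y)=y-\lceil y\rceil+\tfrac12,\qquad b(u)=\mathbb E[\mathrm{saw}(u+Z)\mid E].$$

We have $|\mathrm{saw}|\le1/2$ and $\mathbb E\,\mathrm{saw}(u+Z_0)=0$, so $|b(u)|\le1/6$. Set

$$V_u=\begin{cases}u&\text{on }E^c,\\ \lceil u+Z\rceil-\frac12+b(u)&\text{on }E.\end{cases}$$

On $E$ we have $V_u-u=Z-\mathrm{saw}(u+Z)+b(u)$. Thus $\mathbb EV_u=u$, and

$$\operatorname{Var}V_u\le\mathbb E[(1+|Z|)^2;E]\le4\cdot4^{-r}+4q=20\cdot4^{-r}.$$

For $t\in\mathbb Z$ let $T_t=t-Z'$, where $Z'$ is independent and has the law of $Z$ given $E^c$. Then $|Z'|\le1/4$, and $Z'$ has density at most $16\sqrt r$.

On $E$, the point $V_u$ is at distance at least $1/3$ from every integer. So on $E$, we have $V_u\le T_t$ exactly when $\lceil u+Z\rceil\le t$, that is, when $u+Z\le t$. Therefore

$$\mathbb P(V_u\le T_t)=\mathbb P(E^c)\,\mathbb P(u+Z'\le t)+\mathbb P(E,\ u+Z\le t)=G(t-u).$$

After rescaling by $\epsilon$, the variance is at most $20\epsilon^24^{-r}\le\gamma/2$ and the bandwidth is $K=16r/\epsilon$. The threshold density is at most $K$. Finally $r\le5\log_2(1+\epsilon/\sqrt\gamma)$, which gives $K\le116\kappa$. ∎

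### A.2 Proof of Lemma 3.3

Let $\bar X=(X,\sqrt{1-\|X\|^2})$, a unit vector, and put $\Phi(\omega)=\mathbb E[\rho\, e^{\mathrm i\langle\omega,\bar X\rangle}]$. If $\rho$ is not $\beta$-quiet, then $|\Phi(\omega_0)|>\beta$ for some $\omega_0=\xi(w,0)$ with $\|\omega_0\|\le K$.

Since $\|\bar X\|=1$,

$$\mathbb E_{\omega\sim\mathcal N(\omega_0,KI)}\Phi(\omega)=e^{-K/2}\Phi(\omega_0).$$

Under $\mathcal N(0,KI)$, the likelihood ratio of $\mathcal N(\omega_0,KI)$ has second moment $e^{\|\omega_0\|^2/K}\le e^K$. By Cauchy–Schwarz,

$$\mathbb E_{\omega\sim\mathcal N(0,KI)}|\Phi(\omega)|^2\ge e^{-2K}|\Phi(\omega_0)|^2>16s^2.$$

As $|\Phi|\le2$, a draw from $\mathcal N(0,KI)$ satisfies $|\Phi(\omega)|^2\ge8s^2$ with probability at least $2s^2$. For such a draw, one of $\pm\cos\langle\omega,\bar X\rangle$ and $\pm\sin\langle\omega,\bar X\rangle$ has correlation at least $2s$ with $\rho$.

Draw $\lceil s^{-2}\log(1/\eta)\rceil$ frequencies and estimate all these correlations to within $s/2$. Return a function whose estimate is at least $3s/2$, and declare $\rho$ quiet if there is none. ∎

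### A.3 Proof of Theorem 3.1

**Lemma A.1.** *If $\rho$ is $\beta$-quiet with $\beta\le1$, then $|\mathbb E[\rho h]|$ and $|\mathbb E[\rho\,G(t-h)]|$ are at most $3K\sqrt\beta$ for all $h\in\mathcal H$ and $t\in\mathbb R$.*

*Proof.* Let $\Psi(\xi)=\mathbb E[\rho e^{\mathrm i\xi h}]$, so that $|\Psi'|,|\Psi''|\le2$. Taylor's formula between $0$ and $\sqrt\beta$ gives $|\mathbb E[\rho h]|=|\Psi'(0)|\le3\sqrt\beta$.

Let $\hat g$ be the characteristic function of $G$. By Fourier inversion,

$$G(t-u)=G(t)-\frac1{2\pi}\int_{-K}^K\hat g(\xi)e^{-\mathrm i\xi t}\,\frac{e^{\mathrm i\xi u}-1}{\mathrm i\xi}\,d\xi .$$

On $[-K,K]$ we have $|\Psi(\xi)-\Psi(0)|/|\xi|\le\min(2,2\beta/|\xi|)\le2\sqrt\beta$. Hence $|\mathbb E[\rho\, G(t-h)]|\le\beta+2K\sqrt\beta/\pi$. ∎

With our choice of $\beta$, the bound in Lemma A.1 equals $\delta/16$.

**Lemma A.2.** *Suppose all residuals are $\beta$-quiet, and $h\in\mathcal H$ has $\mathrm{MCDP}(h;0)\le\alpha$. Then $\min_\pi\tilde L(\pi,\lambda)\le R(h)+\gamma/2+\delta/4$ for every $\lambda$.*

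*Proof.* Clip $V_{h(X)}$ to $[0,1]$, obtaining $v$, and let $\pi^\circ=\max(1,\lceil Nv\rceil)$. The pointwise minimizer of $\tilde L$ is at least as good as this randomized rule.

*Constraints.* For $t\in\mathcal T$ the threshold $T_t$ lies in $(0,1)$, so clipping does not affect comparisons with it. Binning does not affect them in case ①, and changes their probability by at most $K/N$ in case ②. Therefore

$$\big|\mathbb E[\varphi_t(\pi^\circ)\mid X]-G(t-h(X))\big|\le\delta/64 .$$

If $Z\sim G$, then $\mathbb E[c_iG(t-h)]=\mathbb E\,D_i^h(t-Z)$, which has absolute value at most $\alpha$. Lemma A.1 now gives

$$|\mathbb E[g_i\varphi_t(\pi^\circ)]|\le\alpha+\delta/16+\delta/64.$$

Thus $\tilde v_k(\pi^\circ)\le0$ for all $k$.

*Risk.* Up to a constant, $\tilde R(f)=\mathbb E(f-g_0)^2$. Passing from $h$ to $V_h$ adds at most $\gamma/2$, because the rounding is unbiased. Clipping does not increase $\tilde R$, and binning adds at most $2/N\le\delta/32$. Finally, $\tilde R(h)-R(h)=2\mathbb E[\rho_0h]\le\delta/8$. ∎

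**Termination.** Every witness satisfies $\mathbb E[\rho_i\psi]\ge s$ and $|\psi|\le1$. An update therefore lowers $\sum_i\mathbb E\rho_i^2$ by at least $2s^2-s^2=s^2$, and clipping cannot raise it. The sum starts at no more than $m+1$, so there are at most $(m+1)/s^2$ updates in total.

Here $1/s=e^K\mathrm{poly}(K/\delta)$ and $K\le116\kappa\le116/\sqrt\gamma$. All proxies and rules are evaluated at a point by replaying the updates in order. Each query can be answered from fresh samples by Hoeffding's inequality. This gives the stated resource bounds. By a union bound, all estimates and declarations are correct with probability at least $1-\eta$, and we assume this from now on.

**Risk and averaged disparity.** Fix $h$ as in Lemma A.2. When step 5 is reached, all residuals are quiet and all tested correlations are at most $2\theta$ in absolute value. Hence

$$|L(\pi_l,\lambda^l)-\tilde L(\pi_l,\lambda^l)|\le(2+\Lambda)2\theta\le\delta/8,$$

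and so $L(\pi_l,\lambda^l)\le R(h)+\gamma/2+3\delta/8$.

For gains in $[-3,3]$, exponential weights with rate $\theta/9$ has regret at most $9\theta^{-1}\log|\mathcal K|+M\theta/2\le M\theta$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Allowing for the estimation errors, every $k$ satisfies

$$\frac1M\sum_lv_k(\pi_l)\le\frac1M\sum_l\sum_{k'}\lambda_{k'}^lv_{k'}(\pi_l)+3\theta .$$

Since $3\theta\Lambda\le\delta/8$ and $\delta\le\gamma$, the output satisfies

$$R(f)+\Lambda v_k(f)\le R(h)+\gamma\qquad\text{for all }k\in\mathcal K.$$

Taking $k=0$ proves the risk bound. For the other $k$ we obtain $v_k(f)\le2/\Lambda=\delta/2$, and therefore

$$|\mathbb E\,D_i^f(T_t)|\le\alpha+\delta\qquad(1\le i\le m,\ t\in\mathcal T). \tag{3}$$

The derivation of (3) used $\sup_{t\in\mathbb R}|D_i^h(t)|\le\alpha$ and no other consequence of $\mathbb Ec_i=0$. This justifies the remark on estimated contrasts.

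**Local disparity.** Each $D_i^f$ is continuous, is linear between consecutive multiples of $1/N$, and vanishes at $0$ and $1$.

In case ①, (3) thus gives $\mathrm{MCDP}(f;0)\le\alpha+\delta$, and we may take $T=y$.

In case ②, windows containing $0$ or $1$ contribute zero. For $y\in[\epsilon,1-\epsilon]$, choose $t\in\mathcal T$ with $|t-y|\le\epsilon/2$. Then $T=T_t$ lies in $[y-\epsilon,y+\epsilon]$. By the intermediate value theorem, $D_i^f$ takes the value $\mathbb E\,D_i^f(T_t)$ in this window, and (3) completes the proof. ∎

### A.4 Proofs of Corollaries 3.4 and 3.5

*Proof of Corollary 3.4.* Let $\phi(v)=\sigma_{12B}(v-\frac12)$. Each benchmark equals $\phi\circ h$ for some $h\in\mathcal H$ with values in $[\frac13,\frac23]$, and the two have the same $\mathrm{MCDP}(0)$. The cross-entropy of $\phi(v)$, divided by $12B$, is

$$\ell(v,y)=\frac{\log(1+e^{12B(v-1/2)})}{12B}-y\big(v-\tfrac12\big).$$

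Section A.3 used four properties of the loss. It lies in $[0,1]$ for $v\in[0,1]$. It is $2$-Lipschitz in $v$ for each $y\in[0,1]$. It couples $v$ and $y$ only through a multiple of $yv$ of size at most $2$. Rounding followed by clipping costs at most half the target accuracy. The first three properties hold for $\ell$.

For the fourth, note that $\ell$ is $1$-Lipschitz on $\mathbb R$, that $\partial_v^2\ell\le3B$, and that $(z-\frac13)_+\le\frac34z^2$. So for $u\in[\frac13,\frac23]$, rounding and clipping cost at most $(\frac{3B}2+\frac34)\operatorname{Var}V_u\le3B\operatorname{Var}V_u$.

Apply Lemma 3.2 with parameters $(\epsilon/3B,\ \gamma/36B^2)$, run the algorithm for $\ell$ with target accuracy $\gamma/12B$, and output $\phi\circ f$. The exponent is $\kappa(\epsilon/3B,\gamma/36B^2)\le6B\kappa(\epsilon,\gamma)$.

The map $\phi$ is increasing and $3B$-Lipschitz. A window of radius $\epsilon$ therefore either leaves $(\phi(0),\phi(1))$, outside which the disparity vanishes, or has a preimage containing a window of radius $\epsilon/3B$. ∎

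*Proof of Corollary 3.5.* Linearity of $\mathcal H$ was used only in Lemma 3.3, so it suffices to replace that lemma. Put $s=\beta^2e^{-2\pi K/\tau}/(36\tau^2)$. Call the oracle with precision $s$, and estimate the correlation of its answer to within $s/2$. This either gives a witness with correlation at least $s$, or shows that all sigmoid correlations are at most $4s$.

In the second case, letting $t\to\infty$ gives $|\mathbb E\rho|\le4s$. Fix $h$ and put

$$F(t)=\mathbb E\big[\rho\,(\sigma_\tau(t-h)-\sigma_\tau(t))\big].$$

Then $|F(t)|\le\min(8s,\,2e^{-\tau\,\mathrm{dist}(t,[0,1])})$. Bounding the minimum by the geometric mean gives $\int|F|\le20\sqrt s$.

The density $\sigma_\tau'$ has characteristic function $(\pi\xi/\tau)/\sinh(\pi\xi/\tau)$. With $\Psi$ as in Lemma A.1, integration by parts yields

$$|\Psi(\xi)-\Psi(0)|=\frac\tau\pi\sinh\frac{\pi|\xi|}\tau\,\Big|\int F(t)e^{\mathrm i\xi t}dt\Big| .$$

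Hence $|\Psi(\xi)|\le6\tau e^{\pi K/\tau}\sqrt s=\beta$ for $|\xi|\le K$, so $\rho$ is quiet. ∎

### A.5 Proofs of Theorems 4.1 and 4.2

Write $A=1-2S\in\{\pm1\}$. For balanced groups, $D^f(t)=2\,\mathbb E[A\,\mathbb I(f\le t)]$. For $z\in\{\pm1\}^{2n}$ and $J\subset\{1,\dots,2n\}$ with $|J|=n$, put $\chi_J(z)=\prod_{j\in J}z_j$ and $z_J=\sum_{j\in J}z_j$.

Both constructions have the following form. Draw $U\in[0,1]$ and a step $\ell\in[0,\frac1{16n}]$. Call the example *marked* if $\ell>0$. Independently draw a uniform $z$, and set

$$X=\big(\sqrt2(U-\tfrac12),\ \sqrt{2n}\,\ell z\big).$$

Then $\|X\|\le1$. Given $X$, let $Y$ be Bernoulli with mean $U$, independently of $A$. Every score then has

$$R(f)=R_0+\mathbb E(f-U)^2,\qquad R_0=\mathbb E[U(1-U)].$$

The score $h_J=U+\ell z_J$ is linear in $X$, with weight vector $(1/\sqrt2,\ \mathbf 1_J/\sqrt{2n})$ of norm one. Its risk is $R_0+n\,\mathbb E\ell^2$.

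We define a null law $\mathcal P_\varnothing$ and planted laws $\mathcal P_J$, all with balanced groups. They differ only in the law of $A$ on marked examples, where

$$\mathbb E_\varnothing[A\mid X]=0,\qquad \mathbb E_J[A\mid X]=\tfrac12\vartheta(U,\ell)\chi_J(z),\qquad|\vartheta|\le1 .$$

The law of $(U,\ell)$, the function $\vartheta$ and the law of $A$ on unmarked examples will be explicit and efficiently computable.

**Lemma A.3.** *Suppose that $256\gamma^{-3}\le2^n/6$ and that there is a number $R^*$ such that:*

*(a) under $\mathcal P_J$, the score $h_J$ is an admissible benchmark and $R(h_J)\le R^*$;*

*(b) under $\mathcal P_\varnothing$, every score with $\mathrm{MCDP}(f;\epsilon)\le3\gamma$ has $R(f)>R^*+3\gamma$.*

*Then statements ① and ② of Theorem 4.1 hold. The same is true with ABCC as the output metric in (b) and in (2).*

*Proof.* ① For a query $q$, the difference $\mathbb E_Jq-\mathbb E_\varnothing q$ is the Fourier coefficient at $J$ of a function of $z$ that is bounded by $1$ and does not depend on $J$. By Parseval's identity, it exceeds $\nu$ in absolute value for at most $\nu^{-2}$ sets $J$.

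Fix the learner's coins, answer its queries according to $\mathcal P_\varnothing$, and let $f$ be the output. These answers are valid for $\mathcal P_J$ for all but $Q/\nu^2$ sets $J$.

We next compare the disparities of $f$ under the two laws. For $1\le j\le16/\gamma$, let $t_j$ be the $(j\gamma/16)$-quantile of $f(X)$. By the same Parseval bound, outside a further $(16/\gamma)(16/\gamma^2)$ sets $J$, the two disparities differ by at most $\gamma/2$ at every $t_j$. Each event $\{f\le t\}$ differs from some $\{f\le t_j\}$, or from the empty event, by probability at most $\gamma/16$. So the two disparity functions are uniformly within $\gamma$.

For any remaining $J$, success on $\mathcal P_J$ would give $R(f)\le R^*+\gamma$ and a null disparity metric of at most $2\gamma$. This contradicts (b). Averaging over the coins and over $J$,

$$Q/\nu^2+256\gamma^{-3}\ge\tfrac23\tbinom{2n}n\ge\tfrac23\,2^n,$$

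which proves ①.

② Given an LPN example $(a,b)$ with secret $I$, draw $z'$ uniformly from $\{\pm1\}^n$. Put $z=(a\odot z',\,z')$, where $\odot$ is the coordinatewise product, and $b'=b\prod_jz'_j$. Then $z$ is uniform and $\mathbb E[b'\mid z]=\frac12\chi_J(z)$, where $J=I\cup(n+I^c)$ has size $n$.

On marked examples, let $A$ be $b'$ times an independent sign with mean $\vartheta(U,\ell)$. Sample everything else directly. This produces $\mathcal P_J$ from planted LPN examples and $\mathcal P_\varnothing$ from null ones.

Run the learner for at most $T$ steps. By the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, $O(\gamma^{-2})$ fresh examples estimate $R(f)$, and $D^f$ uniformly, to within $\gamma/2$ with probability $0.95$. Accept if the empirical risk is at most $R^*+2\gamma$ and the empirical metric is at most $2\gamma$. The latter is computed from a step function in polynomial time. By (a), planted instances are accepted with probability at least $0.6$. By (b), null instances are accepted with probability at most $0.05$. ∎

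**Lemma A.4.** *For $r\ge1$ there are reals $a_r,\dots,a_{2r-1}$ with $\sum_k|a_k|=1$ such that $\Pi(x)=\sum_ka_k\cos kx\ge9^{-r}$ for $|x|\le1/4$.*

*Proof.* Consider

$$q(w)=\sum_{j=r}^{2r-1}\binom{2r-1}jw^j(1-w)^{2r-1-j}.$$

This polynomial contains only the powers $w^r,\dots,w^{2r-1}$, and the absolute values of its coefficients sum to at most $3^{2r-1}$. If $|w|=1$ and $|1-w|\le1/4$, the binomial theorem gives $|1-q(w)|\le2^{2r-2}4^{-r}=1/4$. Take $\operatorname{Re}q(e^{\mathrm ix})$ and normalize its coefficients. ∎

**Proof of Theorem 4.1.**

*Parameters.* Set

$$p=\max(26\epsilon,\,2^{27}\sqrt\gamma),\qquad r=\Big\lfloor\tfrac1{28}\log_2\frac{p^2}{2^{25}\gamma}\Big\rfloor\ge1,\qquad \zeta=2^{-7r},\qquad \mu=2^{-16}p\zeta^3 .$$

Then $\gamma\le2^{-25}p^2\zeta^4$. For small $\epsilon_0$ we have $p\le1/16$. Let $n$ be the largest multiple of $4$ not exceeding $r/(4p)$, so that $n\ge r/(8p)$.

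With absolute implied constants, $n=\Theta(\kappa(p,\gamma))=\Theta(\kappa(\epsilon,\gamma))$. Also $\kappa(\epsilon,\gamma)\ge\kappa(\epsilon_0,\gamma)\ge\log(1/\gamma)/(4\epsilon_0)$. Hence $256\gamma^{-3}\le2^n/6$ if $\epsilon_0$ is small enough.

*Construction.* Let $\omega=2\pi/p$. For $r\le k<2r$ let $\ell_k=p/(4k)$. Thus $k\omega\ell_k=\pi/2$ and $n\ell_k\le1/16$.

Let $W$ be the trapezoidal function equal to $1$ on $[\frac14,\frac34]$ and to $0$ outside $[\frac18,\frac78]$. Define

$$N_k(t)=W(t)\cos(k\omega t),\qquad H(t)=\sum_ka_k\,\mathbb E_z\big[\chi_J(z)\,N_k(t-\ell_kz_J)\big].$$

The function $H$ does not depend on $J$ and vanishes outside $(\frac1{16},\frac{15}{16})$. Both $N_k$ and $H$ are Lipschitz with constant $C_r=14r/p$.

We have $\mathbb E[z_1e^{-\mathrm i\pi z_1/2}]=-\mathrm i$, and $(-\mathrm i)^n=1$. Consequently

$$H(t)=\Pi(\omega t)\qquad\text{for }t\in[\tfrac5{16},\tfrac{11}{16}]. \tag{4}$$

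Let $U$ be uniform on $[\frac1{16},\frac{15}{16}]$. Independently, let $\ell=\ell_k$ with probability $\mu|a_k|$, and $\ell=0$ otherwise. Set

$$\vartheta(U,\ell_k)=\operatorname{sign}(a_k)\frac{N_k'(U)}{C_r},\qquad \mathbb E[A\mid X]=-\frac{\mu}{2(1-\mu)}\,\frac{H'(U)}{C_r}\quad\text{on unmarked examples.}$$

The derivatives integrate to zero, so the groups are balanced under every law.

*Condition (a).* The score $h_J$ lies in $[0,1]$. Integrating over $U$, the marked examples contribute $\frac{8\mu}{7C_r}H(t)$ to $D^{h_J}(t)$ under $\mathcal P_J$. The unmarked examples contribute $-\frac{8\mu}{7C_r}H(t)$. So $h_J$ is exactly fair. Moreover $n\,\mathbb E\ell^2\le\mu p$, and (a) holds with

$$R^*=R_0+\mu p=R_0+2^{-16}p^2\zeta^3 .$$

*Condition (b).* We now work under $\mathcal P_\varnothing$. There $|\mathbb E[A\mid X]|\le\mu$, and the score $U$ has $D^U=-\frac{8\mu}{7C_r}H$.

At least $1/(4p)$ of the intervals $I_j=[jp-\frac p{26},\,jp+\frac p{26}]$ lie in $[\frac5{16},\frac{11}{16}]$, and we consider only these. On each of them, (4) and Lemma A.4 give

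$$|D^U|\ge\frac{\mu p\,9^{-r}}{14r}\ge\mu p\zeta .$$

Note also that $3\gamma<\mu p\zeta/104$.

Suppose $\mathrm{MCDP}(f;\epsilon)\le3\gamma$. Since $p/26\ge\epsilon$, each $I_j$ contains a point $t_j$ with $|D^f(t_j)|\le\mu p\zeta/2$. Let $E_j$ be the event that exactly one of $f(X)$ and $U$ is at most $t_j$. Then

$$\mu p\zeta/2\le|D^f(t_j)-D^U(t_j)|\le2\mu\,\mathbb P(E_j),$$

so $\mathbb P(E_j)\ge p\zeta/4$. Since $U$ has density $8/7$, the event $E_j'=E_j\cap\{|U-t_j|>p\zeta/20\}$ has probability at least $p\zeta/8$.

The points $t_j$ are at least $p/2$ apart. If $k$ of the events $E_j'$ occur, then $|f-U|\ge kp\zeta/20$, and hence $(f-U)^2\ge k(p\zeta/20)^2$. Taking expectations,

$$\mathbb E(f-U)^2\ge\frac1{4p}\cdot\frac{p\zeta}8\cdot\Big(\frac{p\zeta}{20}\Big)^2\ge2^{-14}p^2\zeta^3 .$$

Suppose instead that $\mathrm{ABCC}(f)\le3\gamma$. The intervals $I_j$ have total length at least $1/52$, so $\int|D^U|\ge\mu p\zeta/52$. Therefore

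$$\frac{\mu p\zeta}{104}\le\int|D^f-D^U|\le2\mu\,\mathbb E|f-U| .$$

This again gives $\mathbb E(f-U)^2\ge(p\zeta/208)^2\ge2^{-14}p^2\zeta^3$.

In both cases $R(f)>R^*+3\gamma$. Lemma A.3 completes the proof. ∎

**Proof of Theorem 4.2.** For odd $n$ let $\beta_n=\mathbb E[\chi_J(z)\,\mathbb I(z_J\le0)]$. The formula for alternating partial sums of binomial coefficients gives

$$|\beta_n|=2^{-n}\binom{n-1}{(n-1)/2}=\Theta(n^{-1/2}).$$

Let $\mathcal U=(\frac14+\epsilon\mathbb Z)\cap[\frac14,\frac34)$ and $\mu=|\beta_n|/(4|\mathcal U|)=\Theta(\epsilon/\sqrt n)$. Take the largest odd $n$ with $\mu\ge1024\gamma$. Then $n=\Theta(\epsilon^2/\gamma^2)$. For small $\gamma$ we have $256\gamma^{-3}\le2^n/6$ and $\epsilon^2/(8n)\le\mu/256$.

With probability $1/2$ the example is marked, with $U$ uniform on $\mathcal U$, $\ell=\epsilon/(2n)$ and $\vartheta=-\operatorname{sign}(\beta_n)$. The unmarked examples are of three kinds:

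- with probability $\mu$, a point $x_+$ with $U=\frac14$ and $A=1$;
- with probability $\mu$, a point $x_-$ with $U=\frac34$ and $A=-1$;
- with the remaining probability, a point with $U=\frac12$ and $A$ uniform.

*Condition (a).* Under $\mathcal P_J$, the marked examples with $U=u$ contribute $-2\mu$ to $D^{h_J}(u)$. They contribute zero at distance more than $\epsilon/2$ from $u$. The unmarked examples contribute $2\mu$ on $[\frac14,\frac34)$ and zero elsewhere. So $D^{h_J}$ vanishes on $\frac14+\epsilon\mathbb Z$, and $\mathrm{MCDP}(h_J;\epsilon)=0$. The score $h_J$ lies in $[0,1]$, and its risk is $R_0+\epsilon^2/(8n)\le R^*:=R_0+\mu/256$.

*Condition (b).* Under $\mathcal P_\varnothing$,

$$D^f(t)=2\mu\big[\mathbb P(f(x_+)\le t)-\mathbb P(f(x_-)\le t)\big].$$

If $\mathrm{MCDP}(f;\epsilon)\le3\gamma$, then $|D^f(t)|\le\mu$ for some $t\in[\frac38,\frac58]$. This forces $\mathbb P(f(x_+)>t)+\mathbb P(f(x_-)\le t)\ge1/2$. On either event the score is at distance at least $1/8$ from $U$. Thus $R(f)\ge R_0+\mu/128>R^*+3\gamma$, and Lemma A.3 applies. ∎
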